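# On the Limits of Near-Optimal Distribution Reconstruction from Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum-entropy reconstruction of a distribution from its moments is its best Kullback–Leibler (KL) approximation in an exponential family. Bec, Le Corre and Garivier showed that no other smooth $f$-divergence has this property in its own $f$-exponential family, and asked what remains if a constant factor may be lost. We allow this loss, and we also let the family be arbitrary. On a finite space, a *rule* is any map that turns moments into a full-support distribution with these moments, and that returns the reference measure when given its moments. It is *quasi-optimal* if its output is always within a constant factor of the best approximation in its range. Let $f$ be convex and not affine near $1$. We prove that quasi-optimal rules exist, with a constant independent of the space, the reference measure and the moment functions, if and only if $D_f$ lies between two positive multiples of KL. The best constant is polynomially equivalent to the distortion between the two generators. This lower bound uses a growing number of moments. For total variation, Jensen–Shannon and every $\alpha$-divergence except KL, the mean and variance on a uniform grid already exclude a constant independent of the grid size.

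## 1 Introduction

### 1.1 Moment reconstruction and best approximation

Finitely many moments rarely determine a distribution, so a reconstruction method has to select one candidate for each moment vector. The selected candidates form a finite-dimensional family. A natural way to assess the method is to compare its output with the member of this family that is closest to the unknown distribution.

For the maximum-entropy method (Jaynes, 1957) and the KL divergence, the two coincide, by the Pythagorean identity of Csiszár (1975). Bounding the reconstruction error then becomes a question of approximation theory, as in Barron and Sheu (1991). This use of the identity would tolerate the loss of a constant factor, provided that the constant does not grow with the number of moments.

### 1.2 Characterizations of the Kullback–Leibler divergence

Several exact requirements are known to lead to KL or to Bregman divergences. They include axioms of consistent inference (Shore and Johnson, 1980; Csiszár, 1991) and the directed orthogonality of Jones and Byrne (1990). KL is also the only divergence on probability measures that is both a Bregman divergence and an $f$-divergence (Amari, 2009; Jiao et al., 2014).

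The closest work to ours is that of Bec, Le Corre and Garivier (2026). They reconstruct by minimizing $D_f$ to a reference measure, which produces an $f$-exponential family $\mathcal E_f$. For any fixed free family of moment functions and any strictly convex $C^2$ generator, they prove that moment matching is always the $D_f$-projection onto $\mathcal E_f$ only when $D_f$ is a multiple of KL. They leave open the case of projections up to a multiplicative constant.

### 1.3 Arbitrary reconstruction rules

Someone who measures errors in Hellinger distance or in $\chi^2$ is not obliged to use $\mathcal E_f$. Another entropy, a mixture model or a discontinuous recipe might do better. We therefore ask a broader question: for which $f$ does *some* method come within a constant factor of the best approximation in its own family?

Guarantees of this form are called instance optimality in compressed sensing (Cohen, Dahmen and DeVore, 2009). Bourrier et al. (2014) and Keriven and Gribonval (2018) characterize them for a given model set and a norm or pseudometric loss. Here the loss is a divergence, and a lower bound has to defeat every model at once.

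### 1.4 Contributions and Organisation of the Paper

- We define the best constant $C^*(f)$ that arbitrary rules can achieve over all finite moment problems.
- Our main result (Theorem 5) is that $C^*(f)$ is finite exactly when $D_f$ is comparable to KL. No smoothness of $f$ or of the rule is assumed. The proof also shows that the worst-case constant of ordinary maximum entropy is optimal up to a fixed power and an absolute factor, for every $f$.
- We show that two power moments suffice to exclude the classical divergences (Theorem 6). We also give lower bounds, polynomial in the number of moments, for generators that differ from KL by a power of a logarithm (Corollary 7).

Section 2 gives the definitions and the main theorem, and Section 3 discusses its consequences. Section 4 proves the main theorem, and Section 5 proves the bounds for specific divergences. Appendix A compares the result with the complemented subspace theorem of Banach space theory.

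## 2 Formal setting and notation

A *moment problem* consists of a finite set $\mathcal X$, a reference measure $\lambda\in\mathcal M(\mathcal X)$, and real functions $\mathcal T=(T^0,\dots,T^k)$ on $\mathcal X$ with $T^0\equiv1$. Here $\mathcal M(\mathcal X)$ is the set of probability measures with full support, and $k$ is the number of moments. We write $\mu(g)=\sum_x\mu(x)g(x)$. A vector $m$ is *attainable* if $m=\mu(\mathcal T)$ for some $\mu\in\mathcal M(\mathcal X)$.

### 2.1 Divergences and distortion

**Definition 1.** A *generator* is a convex function $f:(0,\infty)\to\mathbb R$ with $f(1)=0$ that is not affine on any neighbourhood of $1$. Its divergence is
$$D_f(\mu,\nu)=\sum_x\nu(x)\,f\Big(\frac{\mu(x)}{\nu(x)}\Big).$$

The last condition on $f$ ensures that $D_f(\mu,\nu)=0$ only for $\mu=\nu$. Subtracting a supporting line at $1$ does not change $D_f$, so **we always assume $f\ge0$**.

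The generator of KL is $f_{\rm KL}(t)=t\ln t-t+1$. The *distortion* of $f$ is
$$\kappa(f)=\sup_{t\ne1}\frac{f(t)}{f_{\rm KL}(t)}\Big/\inf_{t\ne1}\frac{f(t)}{f_{\rm KL}(t)}\in[1,\infty].$$
If $f$ has a corner at $1$, the distortion is infinite for every choice of supporting line.

### 2.2 Reconstruction rules

**Definition 2.** A *rule* assigns to each attainable $m$ a measure $R(m)\in\mathcal M(\mathcal X)$ with moments $m$, and satisfies $R(\lambda(\mathcal T))=\lambda$. For $C\ge1$, it is *$C$-quasi-optimal* if
$$D_f\big(\mu,R(\mu(\mathcal T))\big)\le C\,D_f\big(\mu,R(m')\big)\qquad\text{for all }\mu\in\mathcal M(\mathcal X)\text{ and all attainable }m'.\tag{1}$$

Let $C^*(f;\lambda,\mathcal T)$ be the infimum of the $C$ for which such a rule exists, with $\inf\emptyset=\infty$. Let $C_k^*(f)$ be its supremum over all problems with at most $k$ moments, and let $C^*(f)=\sup_kC_k^*(f)$. The rule may depend on $f$ and on the problem in any way.

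**Remark 3.** Nothing is gained by separating the model from the decoder. Let $\mathcal E\subset\mathcal M(\mathcal X)$ contain $\lambda$ and realize every attainable moment vector. Let $\Delta$ be any map from moment vectors to $\mathcal M(\mathcal X)$ such that
$$D_f\big(\mu,\Delta(\mu(\mathcal T))\big)\le C\inf_{\nu\in\mathcal E}D_f(\mu,\nu)\qquad\text{for all }\mu.$$
For $\mu\in\mathcal E$ the right side vanishes, so $\Delta(\mu(\mathcal T))=\mu$. Hence $\Delta$ is a $C$-quasi-optimal rule with range $\mathcal E$.

### 2.3 The best possible constant

**What maximum entropy achieves.** On a finite space, each attainable $m$ is matched by exactly one probability measure $R_{\rm KL}(m)$ of the form $e^{\theta^\top\mathcal T}\lambda$. For every $\mu$ with moments $m$, the Pythagorean identity (Csiszár, 1975) reads
$${\rm KL}(\mu,R_{\rm KL}(m'))={\rm KL}(\mu,R_{\rm KL}(m))+{\rm KL}(R_{\rm KL}(m),R_{\rm KL}(m')).$$

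**Lemma 4.** *If $c_1{\rm KL}\le D_f\le c_2{\rm KL}$ with $0<c_1\le c_2$, then $R_{\rm KL}$ is $(c_2/c_1)$-quasi-optimal. In particular $C^*(f)\le\kappa(f)$.*

*Proof.* For $\mu$ with moments $m$,
$$D_f(\mu,R_{\rm KL}(m))\le c_2{\rm KL}(\mu,R_{\rm KL}(m))\le c_2{\rm KL}(\mu,R_{\rm KL}(m'))\le\frac{c_2}{c_1}D_f(\mu,R_{\rm KL}(m')).\qquad\square$$

**What no rule achieves.** Our main result is that this simple sufficient condition is necessary.

**Theorem 5.** *There is an absolute constant $A$ such that, for every generator $f$,*
$$\tfrac12\,\kappa(f)^{1/A}\le C^*(f)\le\kappa(f).$$
*Consequently, $C^*(f)<\infty$ if and only if there are $c_1,c_2>0$ such that $c_1{\rm KL}\le D_f\le c_2{\rm KL}$ on all finite spaces.*

The upper bound cannot be improved by more than a factor $4$ as a function of $\kappa(f)$ (Remark 11). We make no attempt to optimize $A$.

## 3 Connections and implications of this result

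### 3.1 Generalized entropies and power moments

Let $g$ be a strictly convex $C^1$ generator with $g'(0+)=-\infty$. The minimizer of $D_g(\cdot,\lambda)$ under attainable moment constraints has full support, so it defines a rule. Theorem 5 therefore covers every such choice of entropy, whether or not $g=f$. When $\kappa(f)=\infty$, none of them has a uniform quasi-projection constant for $D_f$. When $\kappa(f)<\infty$, Shannon entropy already has one.

The theorem of Bec, Le Corre and Garivier holds for each fixed family of moment functions, whereas Theorem 5 lets the family vary. For the usual divergences, however, the obstruction to arbitrary rules is already present in the most familiar fixed problem.

**Theorem 6.** *Fix $k\ge2$ and a generator $f$. Let $\lambda_N$ be uniform on $\{1/N,2/N,\dots,1\}$, and put $\Gamma_N=C^*(f;\lambda_N,(1,x,\dots,x^k))$.*

1. *If $f(0+)=\infty$, then $\Gamma_N=\infty$ for all $N\ge k+2$.*
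2. *If $f(0+)<\infty$ and $f(t)=O(t)$ as $t\to\infty$, then $\Gamma_N\ge cN$ for large $N$, where $c=c(f,k)>0$.*
3. *If $\limsup_{t\to\infty}f(t)/t^{1+\theta}=\infty$ for some $\theta>0$, then $\Gamma_N\to\infty$.*

The first case covers reverse KL, the Jeffreys divergence and the $\alpha$-divergences with $\alpha<0$. The second covers total variation, Jensen–Shannon, Hellinger and all $0<\alpha<1$. The third covers Pearson's $\chi^2$ and all $\alpha>1$.

### 3.2 Divergences close to KL

Theorem 6 says nothing about a generator that is bounded near $0$ and grows like $t(\ln t)^\beta$ with $\beta>0$. For such generators, our construction gives a loss polynomial in the number of moments. Below, $\asymp$ means equality up to positive constant factors.

**Corollary 7.** *Let $f$ be a generator with $f(t)\asymp(t-1)^2$ near $1$ and $f(t)\asymp t(\ln t)^\beta$ as $t\to\infty$. There is $c=c(f)>0$ such that, for all $k\ge2$,*
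$$C_k^*(f)\ge c\,k^{(1-\beta)/2}\quad\text{if }0\le\beta<1,\qquad\qquad C_k^*(f)\ge c\,k^{(\beta-1)/(\beta+1)}\quad\text{if }\beta>1.$$

## 4 Proof of Theorem 5

The upper bound is Lemma 4. For the lower bound we may assume $C^*(f)<\infty$. We fix $C>C^*(f)$, so that every problem has a $C$-quasi-optimal rule.

The idea is to give the rule two ways of producing the same $n$ means: on a cube $\{-1,1\}^n$, or on $n$ separate coins. On the coins, changing all the means costs $n$ times as much as changing one. Suppose that this ratio is very different on the cube. We can then weight the two parts so that one is much cheaper for a single change and the other is much cheaper for $n$ changes. An averaging identity shows that no rule can follow both preferences. Steps 1 and 3 turn this into the two halves of an approximate additivity property, and Step 2 supplies the regularity of $f$ needed in between.

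The construction borrows from Banach space theory. Playing two inequivalent structures against each other is the idea of Rosenthal (1970). Averaging a nonlinear map goes back to Lindenstrauss (1964), and comparing the edges of a cube with large displacements to Enflo (1969). We use none of their theorems.

**Notation.** Put
$$F(x)=\tfrac12\big(f(1+x)+f(1-x)\big)\quad(|x|<1),\qquad\qquad\phi(t)=f(t)/t.$$
The function $F$ is even, convex and vanishes only at $0$, so it is strictly increasing on $[0,1)$. Convexity and $f(1)=0$ also give three facts:

- $f$ is non-increasing on $(0,1]$;
- $f$ and $\phi$ are non-decreasing on $[1,\infty)$;
- for fixed $v$, the map $q\mapsto qf(1+v/q)$ is non-increasing on $q>\max(0,-v)$.

We write ${\rm TV}(\mu,\nu)=\max_E(\mu(E)-\nu(E))$. The *coin* $P_b$ is the law on $\{-1,1\}$ with mean $b$.

**Lemma 8.** *Let $\mu,\nu\in\mathcal M(\mathcal X)$.*

*(a) $D_f(\mu,\nu)\ge2F({\rm TV}(\mu,\nu))$.*

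*(b) If $\nu(g)=0$ and $|g|\le x<1$, then $D_f((1+g)\nu,\nu)\le F(x)$.*

*(c) If $|b|,|b'|\le1/8$, then $F\big((b-b')/2\big)\le D_f(P_b,P_{b'})\le F\big(2(b-b')\big)$.*

*Proof.* (a) Assume $\tau={\rm TV}(\mu,\nu)>0$, and let $q=\nu(\{\mu>\nu\})$. Jensen's inequality on this set and on its complement gives
$$D_f(\mu,\nu)\ge qf\Big(1+\frac\tau q\Big)+(1-q)f\Big(1-\frac\tau{1-q}\Big)\ge f(1+\tau)+f(1-\tau).$$

(b) On $[1-x,1+x]$, the function $f$ lies below its chord, whose value at $1$ is $F(x)$. Integrate against $\nu$.

(c) Apply (a) with ${\rm TV}=|b-b'|/2$, and (b) with $g(\pm1)=\pm(b-b')/(1\pm b')$. $\square$

**The cube and the coins.** Fix $n\ge1$ and a weight $w>0$. Let $Q=\{-1,1\}^n$, with coordinates $y_1,\dots,y_n$ and uniform measure $U$. For $\nu\in\mathcal M(Q)$ write $a_i(\nu)=\nu(y_i)$.

The space $\mathcal X$ is the disjoint union of $Q$ and of the $n$ pairs $\{i\}\times\{-1,1\}$. There are $2n$ moments. For $1\le i\le n$:

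- $T^i$ equals $y_i$ on $Q$, equals $\pm16/w$ at $(i,\pm1)$, and vanishes on the other pairs;
- $T^{n+i}$ is the indicator of the $i$-th pair.

Let $Z=1+nw$. For $\nu\in\mathcal M(Q)$ and $m\in[-1,1]^n$, define $[\nu,m]\in\mathcal M(\mathcal X)$ to be $\nu/Z$ on $Q$ and $(w/Z)P_{b_i}$ on the $i$-th pair, where
$$b_i=\frac{m_i-a_i(\nu)}{16}\in\Big[-\frac18,\frac18\Big].$$
Under this measure, $T^i$ has mean $m_i/Z$ and $T^{n+i}$ has mean $w/Z$. Conversely, every element of $\mathcal M(\mathcal X)$ with these moments is $[\nu,m]$ for some $\nu$.

Take $\lambda=[U,0]$. A $C$-quasi-optimal rule selects a measure $[\nu_m,m]$ for each $m$, with $\nu_0=U$. Apply (1) to the target $[\mu,m]$ and the competitor $[\nu_{m'},m']$, multiply by $Z$, and use Lemma 8(c) on each pair. For all $\mu\in\mathcal M(Q)$ and $m,m'\in[-1,1]^n$ we obtain
$$
\begin{aligned}
&D_f(\mu,\nu_m)+w\sum_iF\Big(\frac{a_i(\mu)-a_i(\nu_m)}{32}\Big)\\
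&\qquad\le C\,D_f(\mu,\nu_{m'})+Cw\sum_iF\Big(\frac{m_i-m_i'-a_i(\mu)+a_i(\nu_{m'})}{8}\Big).
\end{aligned}\tag{2}
$$

We only use $m=0$ and $m=h\sigma$, where $h\in(0,1)$ and $\sigma\in\{-1,1\}^n$. Write $\nu^\sigma=\nu_{h\sigma}$ and $a_i^\sigma=a_i(\nu^\sigma)$, and let $\sigma^j$ be $\sigma$ with its $j$-th sign reversed. With $\mathbb E$ denoting the uniform average over $\sigma$, the change of variable $\sigma\mapsto\sigma^j$ gives
$$\mathbb E\big[\sigma_j(a_j^\sigma-a_j^{\sigma^j})\big]=2\,\mathbb E\big[\sigma_ja_j^\sigma\big].\tag{3}$$

**Step 1 (Large moves on the cube are not too cheap).** *If $\rho\in\mathcal M(Q)$ satisfies $a_i(\rho)=h>0$ for all $i$, then*
$$nF(h/64)\le C^2D_f(\rho,U).$$

*Proof.* Choose $w=1/C$. Apply (2) with $m=h\sigma^j$, $m'=h\sigma$ and $\mu=\nu^\sigma$. It gives
$$D_f(\nu^\sigma,\nu^{\sigma^j})\le F(h/4).$$
By Lemma 8(a), these two measures are within $h/4$ in total variation. Hence $|a_j^\sigma-a_j^{\sigma^j}|\le h/2$, and (3) yields $\mathbb E[\sigma_ja_j^\sigma]\le h/4$ for each $j$.

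Now apply (2) with $m=h\sigma$ and $m'=0$, taking for $\mu$ the image of $\rho$ under $y\mapsto(\sigma_iy_i)_i$. The sum on the right vanishes, so
$$\sum_iF\Big(\frac{h-\sigma_ia_i^\sigma}{32}\Big)\le C^2D_f(\rho,U).$$
Each argument of $F$ has mean at least $3h/128\ge h/64$. Averaging over $\sigma$ and using Jensen's inequality concludes. $\square$

We use Step 1 with two measures.

First, let $\rho$ be the average of $U$ and the point mass at $(1,\dots,1)$. Then $h=1/2$. The density of $\rho$ is $1/2$ except at one point, where it lies in $[1,2^n]$. Thus
$$nF(1/128)\le C^2\big(f(1/2)+\phi(2^n)\big).\tag{4}$$

Second, let $\rho=(1+x\operatorname{sgn}S)U$, where $S=\sum_iy_i$ and $0<x<1$. Since $U(S^2)=n$ and $U(S^4)\le3n^2$, Hölder's inequality gives $U(|S|)\ge\sqrt{n/3}$. So $h=xU(|S|)/n\ge x/(2\sqrt n)$, and Lemma 8(b) gives
$$nF\Big(\frac{x}{128\sqrt n}\Big)\le C^2F(x).$$
For $0<r\le1/128$, take $n=\lfloor(128r)^{-2}\rfloor$, so that $r\le1/(128\sqrt n)$ and $1/n\le2^{15}r^2$. This proves
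$$F(rx)\le2^{15}C^2r^2F(x)\qquad(|r|\le1,\ 0\le x<1),\tag{5}$$
the range $|r|>1/128$ being covered by monotonicity. In particular, $f(1+x)=O(x^2)$ as $x\to0$.

**Step 2 (Rescaling).** *If $t_1,\dots,t_N>0$ have average $1$ and $u>0$, then*
$$\sum_if(t_i)\le Cu\sum_if(t_i/u).$$

*Proof.* Take $\mathcal X=\{0,1,\dots,N\}$, with the indicator of $\{0\}$ as the only moment. For small $\varepsilon>0$ and $1\le l\le N$, let
$$\lambda=(1-Nu\varepsilon,\ u\varepsilon,\dots,u\varepsilon),\qquad\mu^l=(1-N\varepsilon,\ \varepsilon t_{1+l},\dots,\varepsilon t_{N+l}),$$
with indices modulo $N$. The $\mu^l$ have a common reconstruction $\nu=(1-N\varepsilon,\varepsilon s_1,\dots,\varepsilon s_N)$, where the $s_j$ have average $1$. Since $s\mapsto sf(t/s)$ is convex,
$$\frac1N\sum_lD_f(\mu^l,\nu)=\varepsilon\sum_i\frac1N\sum_js_jf(t_i/s_j)\ge\varepsilon\sum_if(t_i).$$
On the other hand, $D_f(\mu^l,\lambda)=\varepsilon u\sum_if(t_i/u)+O(\varepsilon^2)$ by (5). Apply (1) with the competitor $\lambda$, divide by $\varepsilon$, and let $\varepsilon\to0$. $\square$

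We use Step 2 three times.

Take the vector $(t,2-t)$ and $u=1/(2C)$, with $t<u$. Then $f(t/u)\le f(t)$ and $f((2-t)/u)\le f(4C)$, so $f(t)\le\frac12f(t)+\frac12f(4C)$. Hence
$$f(0+)\le f(4C).\tag{6}$$

For any $t>0$, take $u=2/(1+t)$ and the vector $(tu,u)$. This gives
$$f(t)\ge\frac{1+t}{C}\,F\Big(\frac{t-1}{t+1}\Big).\tag{7}$$

For $|x|\le1/5$, take the vector $(1+3x,1-x,1-x,1-x)$ and $u=1+x\ge4/5$. This gives
$$f(1+3x)\le6Cu\,F(2x/u)\le6C\cdot\tfrac45F(5x/2)\le5C\,F(5x/2).$$
Using both signs of $x$, we get $F(z)\le5C\,F(5z/6)$ for $0\le z\le3/5$. We iterate this $27$ times, noting that $(6/5)^{27}>128$. Together with (5), this shows that $B=(5C)^{27}$ satisfies
$$F(rx)\le Br^2F(x)\quad\text{and}\quad F(x)\le BF(x/128)\qquad(|r|\le1,\ 0\le x\le1/2).\tag{8}$$

The converse of Step 1 is more delicate. The rule could select strongly correlated measures on the cube, for which one mean cannot be changed without changing the others. The next lemma shows that this requires a large relative entropy. It uses the chain rule and Pinsker's inequality in the manner of Marton (1986).

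**Lemma 9 (Moving one mean at a time).** *Let $\nu\in\mathcal M(Q)$ and $H={\rm KL}(\nu,U)$. There are functions $g_1,\dots,g_n$ with $|g_j|\le2$ and $\nu(g_j)=0$ such that the numbers $r_{ji}=\mathbf 1_{i=j}-\nu(g_jy_i)$ satisfy*
$$|r_{ji}|\le1,\qquad\sum_jr_{jj}\le2H,\qquad\sum_{i,j}r_{ji}^2\le4H.$$
*Moreover, $\sum_ja_j(\nu)^2\le2H$.*

*Proof.* Let $\xi_j$ be the conditional expectation of $y_j$ given $y_1,\dots,y_{j-1}$ under $\nu$. Put $g_j=y_j-\xi_j$ and $e_j=\nu(\xi_j^2)\in[0,1]$. The chain rule and Pinsker's inequality give
$$H=\sum_j\nu\big({\rm KL}(P_{\xi_j},P_0)\big)\ge\frac12\sum_je_j.$$
Also $a_j(\nu)^2=\nu(\xi_j)^2\le e_j$.

The $g_j$ are martingale differences. They are therefore orthogonal in $L^2(\nu)$, with $\nu(g_j^2)=1-e_j\le1$ and $\nu(g_j\xi_j)=0$. Writing $y_i=g_i+\xi_i$, we find $r_{ii}=e_i$, and $r_{ji}=-\nu(g_j\xi_i)$ for $j\ne i$. Bessel's inequality gives $\sum_{j\ne i}r_{ji}^2\le e_i$. Hence $|r_{ji}|\le1$ and $\sum_jr_{ji}^2\le2e_i$. Summing over $i$ concludes. $\square$

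**Step 3 (Large moves on the cube are not too expensive).** *Suppose that (8) holds for some $B\ge1$, and put $h_0=1/(8B\sqrt C)$. For every $n\ge1$ and $0<h\le h_0$, there is $\nu\in\mathcal M(Q)$ with*
$${\rm KL}(\nu,U)\ge\frac{nh^2}{32}\qquad\text{and}\qquad D_f(\nu,U)\le4BC^2nF(h).$$

*Proof.* Choose $w=4BC$. Applying (2) with $m=0$, $m'=h\sigma$ and $\mu=\nu^\sigma$ gives
$$D_f(\nu^\sigma,U)\le CwnF(h/8).$$
So every $\nu^\sigma$ satisfies the second inequality. Suppose that none satisfies the first.

Let $g_j$ and $r_{ji}$ be given by Lemma 9 for $\nu^\sigma$; they depend on $\sigma$. By the lemma and the Cauchy–Schwarz inequality, for every $\sigma$,
$$\frac1n\sum_j|a_j^\sigma|\le\frac h4,\qquad\frac1n\sum_jr_{jj}\le\frac14,\qquad\frac1n\sum_{i,j}r_{ji}^2\le\frac{h^2}8.\tag{9}$$

Fix $\sigma$ and $j$, and set $\mu=(1-2h\sigma_jg_j)\nu^\sigma$. Since $4h\le1/2$, this measure belongs to $\mathcal M(Q)$, and $D_f(\mu,\nu^\sigma)\le F(4h)$ by Lemma 8(b). Its means are
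$$a_i(\mu)=a_i^\sigma-2h\sigma_j(\mathbf 1_{i=j}-r_{ji}).$$

Apply (2) to this $\mu$, with $m=h\sigma^j$ and $m'=h\sigma$. Keep only the $j$-th term of the sum on the left, and divide by $w$:
$$F\Big(\frac{2h(1-r_{jj})-\sigma_j(a_j^\sigma-a_j^{\sigma^j})}{32}\Big)\le\frac CwF(4h)+C\sum_iF\Big(\frac{hr_{ji}}4\Big).$$
By (8), $F(4h)\le BF(h/32)$ and $F(hr_{ji}/4)\le Br_{ji}^2F(h/4)\le B^2r_{ji}^2F(h/32)$. The right side is therefore at most
$$\Big(\frac14+CB^2\sum_ir_{ji}^2\Big)F(h/32).$$

Now average over $\sigma$ and $j$. By (3) and (9), the argument of $F$ on the left has mean at least $(3h/2-h/2)/32=h/32$. Jensen's inequality gives
$$F(h/32)\le\Big(\frac14+\frac{CB^2h^2}8\Big)F(h/32)\le\frac12F(h/32).$$
This contradicts $F(h/32)>0$. $\square$

**Remark 10.** For KL itself, Step 1 says that biasing all coordinates by $h$ costs at least a multiple of $nh^2$. The conclusion of Step 3 is met by the product measure $P_h^{\otimes n}$. The two steps thus recover, up to constants, the behaviour of KL on product spaces.

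*Proof of Theorem 5.* Multiplying $f$ by a constant changes neither $C^*(f)$ nor $\kappa(f)$, so assume $F(1/2)=1$. Keep $B=(5C)^{27}$, and put $K=4BC^2$. We write $\lesssim$ and $\gtrsim$ for inequalities that hold up to a factor $(2C)^{A'}$, with $A'$ an absolute constant. The numbers $B$, $K$ and $1/h_0$ are all $\lesssim1$.

Up to absolute factors, $f_{\rm KL}(t)$ equals $(t-1)^2$ on $(0,3/2]$ and $t\ln t$ on $[3/2,\infty)$. We prove the same two-sided estimates for $f$.

**A preliminary bound.** We have $f(1/2)\le2$, and $F(1/128)\ge1/B$ by (8). For $t\ge2$, apply (4) with $n=\lfloor\log_2t\rfloor\ge\frac12\ln t$. It gives $\ln t\le2BC^2(2+\phi(t))$. Since $\ln t<1$ for $t<2$, it follows that
$$t\ln t\le K\big(t+f(t)\big)\quad\text{for all }t>0,\qquad\text{and hence}\qquad{\rm KL}\le K(1+D_f).\tag{10}$$

**The lower estimate.** For $0<h\le h_0$, apply Step 3 with $n=\lceil64K/h^2\rceil\le65K/h^2$. The resulting measure has ${\rm KL}(\nu,U)\ge2K$, so $D_f(\nu,U)\ge1$ by (10). Therefore $1\le KnF(h)$, and
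$$F(h)\ge\frac{h^2}{65K^2}.$$
By monotonicity of $F$, we get $F(x)\gtrsim x^2$ on all of $(-1,1)$. Now (7) gives
$$f(t)\gtrsim\frac{(t-1)^2}{1+t}\qquad(t>0).$$
For $t\ge3/2$ this implies $f(t)\gtrsim t$, and then (10) gives $f(t)\gtrsim t\ln t$. Thus $f\gtrsim f_{\rm KL}$ everywhere.

**The upper estimate.** Let $t\ge3/2$. Put $\gamma=h_0^2/64$ and $n=\lceil\gamma^{-1}\ln t\rceil\lesssim\ln t$. Step 3 with $h=h_0$ provides a measure $\nu=pU$ such that
$$\nu(\ln p)\ge2\gamma n,\qquad D_f(\nu,U)\le Kn.$$
Since $p\le2^n$, we have $\nu(\ln p)\le\gamma n+n\,\nu(\{\ln p\ge\gamma n\})$. Hence $\nu(\{p\ge t\})\ge\gamma$, and
$$\gamma\,\phi(t)\le\nu(\phi(p))=D_f(\nu,U)\le Kn.$$
So $f(t)\lesssim t\ln t$ for $t\ge3/2$.

On $[1/2,3/2]$, inequality (8) gives $f(t)\le2F(t-1)\lesssim(t-1)^2$. On $(0,1/2]$, inequality (6) gives $f(t)\le f(4C)\lesssim1$. Thus $f\lesssim f_{\rm KL}$ everywhere.

The two estimates give $\kappa(f)\le(2C)^A$ for an absolute $A$, and we let $C$ decrease to $C^*(f)$. The last assertion of the theorem follows from this bound and Lemma 4. $\square$

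**Remark 11.** For $\kappa\ge1$, let $f=f_{\rm KL}$ on $(0,1]$ and $f=\kappa f_{\rm KL}$ on $[1,\infty)$, so that $\kappa(f)=\kappa$. Apply Step 2 to the vector $(1+x,1-x)$ with $u=1+x$. As $x\downarrow0$, the two sides are equivalent to $(1+\kappa)x^2/2$ and $2Cx^2$. Hence $(1+\kappa)/4\le C^*(f)\le\kappa$.

## 5 Bounds for specific divergences

### 5.1 Proof of Corollary 7

Let $n=\lfloor k/2\rfloor$ and $C>C_k^*(f)$; there is nothing to prove if $C_k^*(f)=\infty$. Steps 1 and 3 for this $n$ only use problems with $2n$ moments. Since $F(x)\asymp x^2$ on $[0,1/2]$, condition (8) holds with a constant $B$ depending only on $f$. All implied constants below depend only on $f$.

If $\beta<1$, inequality (4) gives $n=O(C^2n^\beta)$, which is the first bound.

Let $\beta>1$, and write $\ln_+=\max(\ln,0)$. Then $(\ln_+t)^\beta=O(1+\phi(t))$ uniformly in $t>0$. For $\nu=pU$, Jensen's inequality gives
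$${\rm KL}(\nu,U)^\beta\le\nu\big((\ln_+p)^\beta\big)=O\big(1+D_f(\nu,U)\big).$$
Step 3 with $h=h_0\asymp C^{-1/2}$ now yields $(n/C)^\beta=O(Cn)$, which is the second bound. $\square$

### 5.2 Proof of Theorem 6

Write $\lambda=\lambda_N$, and let $R$ be a $C$-quasi-optimal rule on the grid.

We first note that *the range of $R$ comes arbitrarily close to each point mass $\delta_{x_0}$*. Indeed, since $k\ge2$, the reconstruction $\nu$ of $(1-\varepsilon)\delta_{x_0}+\varepsilon\lambda$ satisfies $\nu((x-x_0)^2)\le\varepsilon$. It therefore puts mass at most $N^2\varepsilon$ outside $x_0$.

*Case 1.* Since $N\ge k+2$, some nonzero signed measure annihilates $1,x,\dots,x^k$. Moving from $\lambda$ in this direction, we reach a probability measure $\mu^0$ with the moments of $\lambda$ and a non-empty zero set $E$. For $0<s\le1$, the measure $\mu^s=(1-s)\mu^0+s\lambda$ is reconstructed as $\lambda$, and
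$$D_f(\mu^s,\lambda)\ge\lambda(E)f(s).$$

Using a point $x_0\notin E$, choose $\nu$ in the range of $R$ with $\nu\le\lambda/(2C)$ on $E$. For small $s$, the ratio $\mu^s/\nu$ lies in $[s,1]$ on $E$, and in a fixed compact subset of $(0,\infty)$ elsewhere. Hence
$$D_f(\mu^s,\nu)\le\frac{\lambda(E)}{2C}f(s)+O(1).$$
By (1), $f(s)$ stays bounded as $s\to0$, a contradiction.

*Case 2.* By convexity, $f(t)\le L|t-1|$ for some $L$, so $D_f\le2L\,{\rm TV}$. For large $N$, choose grid points $x_0,\dots,x_k$ at mutual distances at least $1/(2k+2)$. Their Lagrange polynomials $\ell_0,\dots,\ell_k$ have derivatives bounded on $[0,1]$ in terms of $k$ only. The signed measure
$$\rho=\sum_j\big(\ell_j(2/N)-\ell_j(1/N)\big)\delta_{x_j}$$
thus has total variation $O(1/N)$. It has the same moments as $\delta_{2/N}-\delta_{1/N}$ up to degree $k$.

Let $\mu^1$ and $\mu^2$ be the normalizations of $\delta_{1/N}+\rho_++\lambda/N$ and $\delta_{2/N}+\rho_-+\lambda/N$. They have the same moments, hence a common reconstruction $\nu$. Each is within $O(1/N)$ of a point mass, so (1) gives $D_f(\mu^i,\nu)=O(C/N)$ for $i=1,2$.

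Since ${\rm TV}(\mu^1,\mu^2)\to1$, for large $N$ one of them is at distance at least $1/3$ from $\nu$. Lemma 8(a) gives $2F(1/3)=O(C/N)$.

*Case 3.* Suppose that the same $C$ works for infinitely many $N$. Fix $0<\eta<1/70$ and an integer $M\ge1/\eta$.

We use Prouhet's theorem (see Wright, 1959). Sort the integers $0,\dots,M^{k+1}-1$ into $M$ classes according to the sum of their base-$M$ digits modulo $M$. Then each polynomial of degree at most $k$ has the same sum over all the classes.

For a large admissible $N$, choose $J\subset[1/2,1]$ with $\lambda(J)\ge1/4$, made of disjoint blocks of $M^{k+1}$ consecutive grid points. Applying Prouhet's theorem in each block splits $J$ into sets $J_1,\dots,J_M$ of equal size, such that the measures $\lambda(\cdot\mid J_l)$ have the same moments. Let $I$ be the set of grid points in $(0,\eta]$, so that $\lambda(I)\ge\eta/2$ for large $N$. Put
$$\mu^l=(1-2\eta)\,\lambda(\cdot\mid I)+\eta\lambda+\eta\,\lambda(\cdot\mid J_l).$$

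These measures have a common reconstruction $\nu$, whose mean is at most $3\eta$. Hence $\nu(J)\le6\eta$, and $\nu(J_l)\le6\eta/M$ for some $l$. As $\eta\le\mu^l(J_l)\le2\eta$, Jensen's inequality on $J_l$ gives
$$D_f(\mu^l,\nu)\ge\eta\,\phi(M/6).$$

The density of $\mu^l$ with respect to $\lambda$ lies in $[1,5\eta M]$ on $J_l$, and in $[\eta,3/\eta]$ elsewhere. With $K_\eta=\max_{[\eta,3/\eta]}f$, this gives
$$D_f(\mu^l,\lambda)\le K_\eta+2\eta\,\phi(5\eta M).$$

Combine the two bounds through (1), taking $M=\lceil6t\rceil\le7t$ for $t\ge1/\eta$:
$$\phi(t)\le CK_\eta/\eta+2C\,\phi(35\eta t).$$
By iteration, $\phi(t)=O(t^{\theta'})$ with $\theta'=\ln(2C)/\ln(1/(35\eta))$. For small $\eta$ we have $\theta'<\theta$, contrary to the assumption. $\square$

**Remark 12.** The condition $k\ge2$ cannot be dropped from Case 2. Take $k=1$, and rescale the grid so that its endpoints are $\pm1$. For a mean $m$, put $R(m)=(1-|m|)\lambda+|m|\,\delta_{\operatorname{sgn}m}$. If $\mu$ has mean $m$, then
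$${\rm TV}(R(m),R(m'))\le|m-m'|\le2\,{\rm TV}(\mu,R(m')).$$
By the triangle inequality, $R$ is $3$-quasi-optimal for total variation, whatever the size of the grid.

## 6 Conclusion

We relaxed the projection property of maximum entropy in three ways at once: a constant factor may be lost, the family is arbitrary, and the generator need not be smooth. For a constant uniform over all finite moment problems, these relaxations admit exactly the divergences comparable to KL. For those, ordinary maximum entropy already works. The failure of the other divergences is therefore a property of the loss, and no change of family repairs it.

Two questions remain. We do not know the best exponent $A$ in Theorem 5. We also do not know whether some generator with $\kappa(f)=\infty$ has $C_k^*(f)<\infty$ for every fixed $k$. By Theorem 6, it would have to be bounded near $0$, superlinear, and of growth $t^{1+o(1)}$.

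## Appendix A. Relation with the complemented subspace theorem

A Banach space of dimension at least three is a Hilbert space if every closed subspace is the range of a projection of norm one (Kakutani, 1939). If the projections are only required to be bounded, the space is isomorphic to a Hilbert space (Lindenstrauss and Tzafriri, 1971). The theorem of Bec, Le Corre and Garivier resembles the first statement, and Theorem 5 resembles the second, with KL in the role of the Hilbert norm.

One might therefore try to deduce Theorem 5 by linearizing the rule. This fails, because a smooth divergence with $f''(1)>0$ is already Euclidean at small scales. For a concrete example, let $\beta>0$ with $\beta\ne1$, and define a strictly convex $C^2$ generator by
$$f(1)=f'(1)=0,\qquad tf''(t)=(1+\ln_+t)^{\beta-1}.$$
Integrating twice shows that, on $(0,e^L]$, the ratio $f/f_{\rm KL}$ lies between $1$ and $(1+L)^{\beta-1}$. By the proof of Lemma 4, maximum entropy satisfies (1) with constant $(1+L)^{|\beta-1|}$ whenever both likelihood ratios involved are at most $e^L$. This constant tends to $1$ as $L\to0$, uniformly over all problems.

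Nevertheless, $C_k^*(f)$ grows at least polynomially in $k$ by Corollary 7. The obstruction for this generator lies in very large likelihood ratios, which the cube of Section 4 supplies.
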